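# Physics-Guided Data-Driven Design of Quadratic Barrier Certificates on Compact Sets: A Sharp √2 Converse and an Exact Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashoori, Aminzadeh, Nejati and Lavaei gave sufficient sum-of-squares conditions for designing a quadratic robust control barrier certificate for an unknown discrete-time polynomial system. They use one trajectory with per-sample noise bounds and a spectral-norm physical prior. We give weaker convex conditions that have a converse. The specification is compact and semialgebraic, the input set is polyhedral, and certificates are common to all models consistent with the data and the prior.

Given a decay rate and a matrix interval for the barrier, one convex program designs the barrier and the controller. Suppose that a quadratic certificate exists, under any state feedback, when the noise and prior bounds are multiplied by $\sqrt2$. Then the program is feasible for the same decay rate, every sufficiently narrow interval around that certificate, and a sufficiently high degree. The constant is independent of the dimension, the dictionary and the data, and it cannot be lowered for this program. The earlier conditions admit no finite constant. A refinement, of size exponential in the state dimension, brings the constant arbitrarily close to one. Together with a search over the interval and the decay rate, it is necessary and sufficient for the existence of a quadratic certificate.

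## I. Introduction

When a data-driven safety design fails, the engineer needs to know why. The experiment may have been uninformative, or the synthesis condition may have wasted the information in it. A merely sufficient condition cannot tell these cases apart, although only the first calls for more data.

**State of the Art.** Barrier certificates [2] prove safety through inequalities on a single function. If the noise obeys one aggregate quadratic bound, the matrix S-lemma gives exact data-driven design conditions for linear systems [3]. With a Euclidean bound on each sample, the usual tool is a lossy S-procedure [4]. Huang, Camlibel and van Waarde [5] noted in 2026 that no tractable necessary and sufficient condition is available for this noise model.

Ashoori *et al.* [1] combined per-sample bounds with a physical prior. Their Theorem 2 designs a quadratic robust control barrier certificate (R-CBC) and a robust safety controller (R-SC) by sum-of-squares (SOS) programming. It has no converse.

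**Central Contribution.** For quadratic R-CBCs on compact semialgebraic sets, we prove the following.

1. A convex program recovers the designs of [1, Theorem 2] and also enforces polyhedral input constraints (Theorem 1).
2. With a suitable decay rate and matrix interval, it loses at most a factor $\sqrt2$ in the uncertainty bounds, and this factor is sharp (Theorem 3). No finite factor holds for [1] (Section V).
3. A hierarchy of refined programs, searched over the same parameters, is necessary and sufficient (Theorem 3). No excitation or Slater assumption is needed.
4. For bounded inputs, the required SOS degree is polynomial in the reciprocal of a feasibility margin. The bound does not depend on the samples or on their number (Theorem 2).

The main tool is geometric. The set of all successors of a state lies in a ball certified by a linear matrix inequality (LMI). This ball can be chosen so that each of its points is a successor once the bounds are enlarged by any factor above $\sqrt2$.

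**Existing Relevant Literature.** Sufficient data-driven safety conditions for polynomial systems appear in [6]–[8]. Miller and Sznaier [9] obtain nonconservative robust counterparts in continuous time. There the barrier inequality is affine in the unknown parameters, whereas here a convex quadratic function of them has to be maximized.

Several of our ingredients have precedents.

- For fixed weights, the passage from a trace bound to a matrix inequality in Lemma 1 is [5, Lemma 4]. We make the weights decision variables while retaining convexity.
- Our enclosing balls are relatives of the relaxed Chebyshev center [10] and of the relaxations of quadratic matrix programming [11].
- For maximizing a distance over an intersection of balls, Xia, Yang and Wang [12, Theorem 8] obtain a bound independent of the number of balls. Their rounding step also enlarges radii by $\sqrt2$. Lemma 2 below treats arbitrary regressors and a spectral prior, realizes an entire ball, and has a directional form whose factor tends to one.

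**Organization.** Section II states the problem. Section III studies the consistent models. Section IV contains the design and converse theorems, Section V gives three analytical examples, and Section VI concludes.

## II. Problem Description

### A. Notation

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $[a;b]$ denotes vertical stacking, and $*$ is a block determined by symmetry. We write $\mathrm{Ball}(c,r)$ for a closed ball, and $\mathcal Sz=\{\Theta z:\Theta\in\mathcal S\}$ for a set of matrices $\mathcal S$.

For $S\succ0$ and $\beta\ge0$, let $\mathcal E(S,\beta)=\{y:y^\top S^{-1}y\le\beta\}$. Then
$$y\in\mathcal E(S,\beta)\iff\begin{bmatrix}S&y\\ *&\beta\end{bmatrix}\succeq0\iff v^\top y\le\sqrt{\beta\,v^\top Sv}\ \text{ for all unit }v.$$
A *basic set* is a nonempty compact set described by finitely many nonstrict polynomial inequalities.

### B. Discrete-Time Polynomial Systems

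**Definition 1 (System).** The plant is
$$x(k+1)=A\mathcal M(x(k))+B\mathcal Q(x(k))u(k)+\omega(k).\tag{1}$$
Here $x\in\mathbb R^n$ and $u\in\mathbb R^l$. The polynomial dictionaries $\mathcal M(x)=\mathcal C(x)x\in\mathbb R^m$ and $\mathcal Q(x)\in\mathbb R^{q\times l}$ are known, with $\mathcal C$ polynomial. The matrix $\Omega=[A\ B]$ and the disturbance are unknown, but
$$\|\Omega-\tilde\Omega\|\le\epsilon_\Omega,\qquad\|\omega(k)\|\le\epsilon_\omega$$
for a known nominal model $\tilde\Omega$ and known $\epsilon_\Omega,\epsilon_\omega>0$.

In [1], both norms carry a common weight $\Upsilon$ of full column rank. The change of state $x\mapsto(\Upsilon^\top\Upsilon)^{1/2}x$ removes it.

Throughout, the state set $X$ is a basic set. The initial and unsafe sets $X_{\mathbf i},X_{\mathbf u}\subseteq X$ are finite unions of basic sets. The input set $U=\{u:Hu\le h\}$ is nonempty and may be $\mathbb R^l$. A horizon $\mathcal T\in\{1,2,\dots,\infty\}$ is fixed.

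We put $d=m+q+1$ and collect the unknowns in $\Theta=[\Omega\ \ \omega]\in\mathbb R^{n\times d}$.

### C. Robust Control Barrier Certificates

**Definition 2 (Quadratic R-CBC).** Let $\mathcal S\subset\mathbb R^{n\times d}$ and $P\succ0$. The function $\mathcal B(x)=x^\top Px$ is an *R-CBC for $\mathcal S$* with decay rate $\lambda\in(0,1)$ if
$$\mathcal B\le\gamma_{\mathbf i}\text{ on }X_{\mathbf i},\qquad\mathcal B\ge\gamma_{\mathbf u}\text{ on }X_{\mathbf u},\tag{2a}$$
$$\forall x\in X\ \ \exists u\in U\ \ \forall\Theta\in\mathcal S:\quad\mathcal B\big(\Theta[\mathcal M(x);\mathcal Q(x)u;1]\big)\le\lambda\mathcal B(x)+\delta,\tag{2b}$$
for constants satisfying, with $\lambda^\infty=0$,
$$0<\gamma_{\mathbf i}<\gamma_{\mathbf u},\qquad\delta>0,\qquad\lambda^{\mathcal T}\gamma_{\mathbf i}+\delta\frac{1-\lambda^{\mathcal T}}{1-\lambda}<\gamma_{\mathbf u}.\tag{3}$$
A feedback realizing (2b) is an R-SC.

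This is [1, Definition 2], imposed on a family of models. Iterating (2b) bounds $\mathcal B(x(k))$ by $\lambda^k\gamma_{\mathbf i}+\delta(1-\lambda^k)/(1-\lambda)$, which is monotone in $k$. By (3), a trajectory from $X_{\mathbf i}$ therefore avoids $X_{\mathbf u}$ over the horizon for as long as it stays in $X$.

> **Problem 1.** From one trajectory and the prior, find convex conditions that produce a quadratic R-CBC for all consistent models, and determine how far they are from being necessary.

## III. Data-Conformity and Physics-Guided Enclosures

### A. Consistent Models

The data are $x(0),\dots,x(T)$ and $u(0),\dots,u(T-1)$, generated by (1). For $j=1,\dots,T$, set
$$y_j=[\mathcal M(x(j-1));\mathcal Q(x(j-1))u(j-1);0],\qquad a_j=[-x(j);y_j].$$
The future disturbance is treated as one more sample, with $y_{T+1}=[0;\dots;0;1]$ and $a_{T+1}=[0;y_{T+1}]$.

Let $E=[I_{d-1};0]\in\mathbb R^{d\times(d-1)}$ and $F=[-\tilde\Omega;E]$. Write $\Psi=[I_n\ \ \Theta]$, so that $\Psi F=\Omega-\tilde\Omega$. For $\rho\ge1$, define
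$$\mathcal S_\rho=\big\{\Theta:\ \|\Psi a_j\|\le\rho\epsilon_\omega\ (1\le j\le T+1),\ \ \|\Psi F\|\le\rho\epsilon_\Omega\big\}.\tag{4}$$
The set $\mathcal S_1$ consists of all consistent models, paired with all admissible disturbances. It is nonempty because it contains the plant. Every $\mathcal S_\rho$ is compact.

### B. An Enlarged Class of Multipliers

A *multiplier* is a tuple $\pi=(\kappa_0,\dots,\kappa_{T+1},\Lambda,R)$, where $\Lambda$ and $R$ are symmetric of orders $d-1$ and $n$. It determines
$$\begin{aligned}W&=\sum_{j=1}^{T+1}\kappa_ja_ja_j^\top+F\Lambda F^\top,\qquad w=\epsilon_\omega^2\sum_{j=1}^{T+1}\kappa_j+\epsilon_\Omega^2\operatorname{tr}\Lambda,\\ V&=W-\operatorname{diag}(R,0),\\ \mathcal N(\pi)&=V+\kappa_0FF^\top-(w-\operatorname{tr}R+\kappa_0\epsilon_\Omega^2)\operatorname{diag}(I_n,0).\end{aligned}\tag{5}$$
We call $\pi$ *admissible* if all $\kappa_j\ge0$, $\Lambda\succeq0$ and $V\succeq0$. The multipliers of [1] have $\kappa_{T+1}=0$, $\Lambda=0$ and $R=0$.

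Define
$$\mathcal L(z,c,S,s;\pi)=\begin{bmatrix}\operatorname{diag}(S,0)+\mathcal N(\pi)&[-c;z]\\ *&s\end{bmatrix}.\tag{6}$$
This matrix is jointly linear in all its arguments.

**Lemma 1 (Enclosure).** *If $\pi$ is admissible and $\mathcal L(z,c,S,s;\pi)\succeq0$, then every $\Theta\in\mathcal S_1$ satisfies*
$$\begin{bmatrix}S&\Theta z-c\\ *&s\end{bmatrix}\succeq0.$$
*In particular, $S=rI$ and $s=r$ give $r\ge0$ and $\mathcal S_1z\subseteq\mathrm{Ball}(c,r)$.*

*Proof.* The matrix $\Psi V\Psi^\top$ is positive semidefinite. By (4), its trace is
$$\sum_{j\ge1}\kappa_j\|\Psi a_j\|^2+\operatorname{tr}\big(\Lambda(\Psi F)^\top\Psi F\big)-\operatorname{tr}R\le w-\operatorname{tr}R.$$
Hence $\Psi V\Psi^\top\preceq(w-\operatorname{tr}R)I$. Also $\Psi FF^\top\Psi^\top\preceq\epsilon_\Omega^2I$, so $\Psi\mathcal N(\pi)\Psi^\top\preceq0$. The claim follows on multiplying (6) by $\operatorname{diag}(\Psi,1)$ and its transpose. ∎

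### C. Tightness of the Enclosure

The next lemma shows that a well-chosen enclosure is not wasteful. For $e=0$, it places a certified ball between $\mathcal S_1z$ and $\mathcal S_\rho z$ whenever $\rho>\sqrt2$.

**Lemma 2 (Realizable Balls).** *Let $z\ne0$, $\sigma\in(0,1]$ and $\rho>\sqrt{1+\sigma^2}$. Let $e\in\mathbb R^n$ satisfy $\|e\|^2=1-\sigma^2$. There exist $c$, $r>0$ and an admissible $\pi$ such that*
$$\mathcal L(z,c,rI,r;\pi)\succeq0,\qquad\mathrm{Ball}(c+re,\sigma^2r)\subseteq\mathcal S_\rho z.\tag{7}$$

*Proof.* Put $\varrho=\rho/\sqrt{1+\sigma^2}>1$. We append a fictitious row $\theta^\top$ to $\Theta$ and maximize $2(e^\top\Theta z+\sigma\theta^\top z)$ subject to
$$\begin{aligned}\|\Psi a_j\|^2+(\theta^\top y_j)^2&\le\varrho^2\epsilon_\omega^2\quad(1\le j\le T+1),\\(\Psi F)^\top\Psi F+E^\top\theta\theta^\top E&\preceq\varrho^2\epsilon_\Omega^2I.\end{aligned}\tag{8}$$
This problem is convex and its feasible set is compact. Any $\Theta\in\mathcal S_1$ with $\theta=0$ is strictly feasible. Thus there are a maximizer $(\Theta_*,\theta_*)$ and Lagrange multipliers $\kappa_1,\dots,\kappa_{T+1}\ge0$ and $\Lambda\succeq0$ [13, Section 5.9].

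Form $W$ and $w$ as in (5), and write $W=\begin{bmatrix}W_{11}&W_{12}\\ *&G\end{bmatrix}$, where $G\succeq0$ has order $d$. The Lagrangian is
$$2(e^\top\Theta z+\sigma\theta^\top z)-\operatorname{tr}(\Psi W\Psi^\top)-\theta^\top G\theta+\varrho^2w.$$
Stationarity and complementary slackness give
$$\Theta_*G+W_{12}=ez^\top,\qquad G\theta_*=\sigma z,\qquad\operatorname{tr}(\Psi_*W\Psi_*^\top)+\theta_*^\top G\theta_*=\varrho^2w.$$
Set $\kappa_0=0$ and
$$g=\theta_*/\sigma,\quad\Theta_c=\Theta_*-eg^\top,\quad c=\Theta_cz,\quad r=g^\top z,\quad R=W_{11}-\Theta_cG\Theta_c^\top.$$
Since $Gg=z\neq0$, we have $r=g^\top Gg>0$. Since $\Theta_cG=-W_{12}$,
$$V=[-\Theta_c;I]\,G\,[-\Theta_c;I]^\top\succeq0,$$
so $\pi$ is admissible.

Moreover, $\Psi_*V\Psi_*^\top=r\,ee^\top$. Complementary slackness therefore reads
$$\varrho^2w=\operatorname{tr}R+r\|e\|^2+r\sigma^2=\operatorname{tr}R+r.$$
As $w\ge0$, this gives $w-\operatorname{tr}R\le r$. With $J=[-\Theta_c;I;g^\top]$, we obtain
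$$\mathcal L(z,c,rI,r;\pi)=JGJ^\top+(r-w+\operatorname{tr}R)\operatorname{diag}(I_n,0,0)\succeq0.$$

It remains to turn the fictitious row into actual models. For $\|v\|\le1$, let $\Theta_v=\Theta_*+\sigma v\theta_*^\top$. Then
$$\Psi_va_j=[I\ \ \sigma v]\,[\Psi_*a_j;\theta_*^\top y_j],\qquad\Psi_vF=[I\ \ \sigma v]\,[\Psi_*F;\theta_*^\top E].$$
Because $\|[I\ \ \sigma v]\|\le\sqrt{1+\sigma^2}$, (8) implies $\Theta_v\in\mathcal S_\rho$. Finally, $\Theta_vz=c+re+\sigma^2rv$. ∎

## IV. Design of R-CBC and R-SC with Converse Guarantees

### A. Synthesis Theorem

We first give two convex tests for the inclusion $\mathcal S_1z\subseteq\mathcal E(S,\beta)$.

A *direction set of width* $\sigma\in(0,1]$ is a finite set $\mathcal D$ of vectors of squared norm $1-\sigma^2$ such that every unit $v$ satisfies $e^\top v\ge1-\sigma^2$ for some $e\in\mathcal D$. To obtain one, scale a maximal $\sigma$-separated subset of the unit sphere by $\sqrt{1-\sigma^2}$. This works because $1-\sigma^2/2\ge\sqrt{1-\sigma^2}$. Packing balls of radius $\sigma/2$ into a spherical shell shows that this set has at most $2n(1+2/\sigma)^{n-1}$ elements.

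**Definition 3 (Tests).** A triple $(z,S,\beta)$ passes the *basic test* if some admissible $\pi$ satisfies
$$\mathcal L(z,0,S,\beta;\pi)\succeq0.\tag{9}$$
It passes the *refined test* for $\mathcal D$ if, for each $e\in\mathcal D$, there are $c_e,r_e,\tau_e$ and an admissible $\pi_e$ with
$$\mathcal L(z,c_e,r_eI,r_e;\pi_e)\succeq0,\qquad\begin{bmatrix}S-\tau_eI&c_e+r_ee&0\\ *&\beta&\sigma^2r_e\\ *&*&\tau_e\end{bmatrix}\succeq0.\tag{10}$$
The *factor* $\rho_\star$ is $\sqrt2$ for the basic test and $\sqrt{1+\sigma^2}$ for the refined test.

We use the nonstrict Petersen lemma [14]. For symmetric $C$ and nonzero $Y_1,Y_2$, the inequality $C+Y_1DY_2+(Y_1DY_2)^\top\succeq0$ holds for all $\|D\|\le1$ if and only if $C\succeq\tau Y_1Y_1^\top+\tau^{-1}Y_2^\top Y_2$ for some $\tau>0$.

**Lemma 3 (Accuracy of the Tests).** *Let $z\ne0$, $S\succ0$ and $\beta>0$, and fix either test.*

1. *If $(z,S,\beta)$ passes, then $\mathcal S_1z\subseteq\mathcal E(S,\beta)$.*
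2. *If $\mathcal S_\rho z\subseteq\mathcal E(S,\beta)$ for some $\rho>\rho_\star$, then $(z,S,\beta)$ passes.*

*Proof.* 1) For the basic test, this is Lemma 1. For the refined test, take $y\in\mathcal S_1z$ and a unit vector $v$. Choose $e\in\mathcal D$ with $e^\top v+\sigma^2\ge1$, and put $y'=c_e+r_ee+\sigma^2r_ev$.

Multiply the second matrix in (10) by $\begin{bmatrix}I&0&v\\0&1&0\end{bmatrix}$ and its transpose. Since $\tau_e(I-vv^\top)\succeq0$, the result implies $y'\in\mathcal E(S,\beta)$. Lemma 1 now gives
$$v^\top y\le v^\top c_e+r_e\le v^\top y'\le\sqrt{\beta\,v^\top Sv}.$$
As $v$ was arbitrary, $y\in\mathcal E(S,\beta)$.

2) For each $e\in\mathcal D$, take $c,r,\pi$ from Lemma 2. The ball in (7) lies in $\mathcal E(S,\beta)$. Petersen's lemma, with $Y_1=[I;0]$ and $Y_2=[0\ \ \sigma^2r]$, yields $\tau>0$ such that
$$\begin{bmatrix}S-\tau I&c+re\\ *&\beta-\sigma^4r^2/\tau\end{bmatrix}\succeq0.$$
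A Schur complement gives (10).

For the basic test, apply the same argument with $e=0$ and $\sigma=1$. The last display then says $\mathcal L(0,-c,S-\tau I,\beta-r^2/\tau;0)\succeq0$. A congruence of the LMI in (7) with $\operatorname{diag}(\sqrt{\tau/r}\,I,\sqrt{r/\tau})$ gives $\mathcal L(z,c,\tau I,r^2/\tau;\tau\pi/r)\succeq0$. The sum of these two inequalities is (9). ∎

To design the barrier as well, we use the variable $\bar P=P^{-1}$ and an indeterminate $\xi$ that stands for $Px$. Fix $\lambda\in(0,1)$ and a matrix interval $0\prec P_-\preceq P_+$. Define
$$\begin{aligned}\mathcal G&=\{p=(x,\xi):x\in X,\ \|\xi-P_-x\|^2\le\|P_+-P_-\|^2\|x\|^2\},\\ z(p,u)&=[\mathcal C(x)\bar P\xi;\ \mathcal Q(x)u;\ 1],\qquad\beta(p)=\lambda\xi^\top\bar P\xi+\delta.\end{aligned}\tag{11}$$
The *design program* asks for $\bar P,\gamma_{\mathbf i},\gamma_{\mathbf u},\delta$ and a function $u(p)$ that satisfy (3) and
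$$P_+^{-1}\preceq\bar P\preceq P_-^{-1},\tag{12a}$$
$$\begin{bmatrix}\bar P&x\\ *&\gamma_{\mathbf i}\end{bmatrix}\succeq0\ \text{ on }X_{\mathbf i},\qquad x^\top P_-x\ge\gamma_{\mathbf u}\ \text{ on }X_{\mathbf u},\tag{12b}$$
$$Hu(p)\le h\ \text{ and }\ \big(z(p,u(p)),\bar P,\beta(p)\big)\text{ passes the test, for all }p\in\mathcal G.\tag{12c}$$
The auxiliary variables of the test may depend on $p$. Every constraint is affine in the unknowns, so the program is convex.

For comparison, [1, Theorem 2] asks for $\bar P\succ0$, a polynomial matrix $\bar K$, functions $\kappa_0,\dots,\kappa_T\ge0$ and positive scalars $\mu,\bar\delta,\bar\gamma_{\mathbf i},\bar\gamma_{\mathbf u}$ with
$$\bar P\succeq\bar\delta(1+\mu^{-1})\epsilon_\omega^2I,\qquad\bar\gamma_{\mathbf i}\nu_{\mathbf i}\nu_{\mathbf i}^\top\preceq\bar P\preceq\bar\gamma_{\mathbf u}\nu_{\mathbf u}\nu_{\mathbf u}^\top,\tag{13a}$$
$$\begin{bmatrix}\operatorname{diag}(\lambda\bar P,0)+\mathcal N^\circ(x)&-[0;\mathcal C(x)\bar P;\mathcal Q(x)\bar K(x)]\\ *&(1+\mu)^{-1}\bar P\end{bmatrix}\succeq0\ \text{ on }X.\tag{13b}$$
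Here $\mathcal N^\circ(x)$ is $\mathcal N(\pi^\circ)$ for $\pi^\circ=(\kappa_0(x),\dots,\kappa_T(x),0,0,0)$, with its zero last row and column removed. The given square matrices $\nu_{\mathbf i},\nu_{\mathbf u}$ satisfy $xx^\top\preceq\nu_{\mathbf i}\nu_{\mathbf i}^\top$ on $X_{\mathbf i}$ and $x^\top(\nu_{\mathbf u}\nu_{\mathbf u}^\top)^{-1}x\ge1$ on $X_{\mathbf u}$. By homogeneity, one may take $\bar\gamma_{\mathbf u}=1$.

**Remark 1 (On the Unsafe Set).** The requirement on $X_{\mathbf u}$ is printed in [1] as $xx^\top\succeq\nu_{\mathbf u}\nu_{\mathbf u}^\top$. Since (13a) makes $\nu_{\mathbf u}$ invertible, no $x$ meets it when $n\ge2$. We compare with the evidently intended requirement stated above.

**Theorem 1 (R-CBC and R-SC Design).**

1. *For either test, a solution of the design program gives the R-CBC $x^\top Px$ for $\mathcal S_1$, where $P=\bar P^{-1}$. Its R-SC is $x\mapsto u(x,Px)$.*
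2. *Let $U=\mathbb R^l$. Take a solution of (13) with $\bar\gamma_{\mathbf u}=1$ whose constants $\gamma_{\mathbf i}=1/\bar\gamma_{\mathbf i}$, $\gamma_{\mathbf u}=1$ and $\delta=1/\bar\delta$ satisfy (3). The same barrier and controller solve the design program with the basic test, for $P_-=(\nu_{\mathbf u}\nu_{\mathbf u}^\top)^{-1}$ and any $P_+\succeq\bar P^{-1}$. If $\nu_{\mathbf i}$ is invertible, one may take $P_+=(\nu_{\mathbf i}\nu_{\mathbf i}^\top)^{-1}$.*

*Proof.* 1) By (12a), $P_-\preceq P\preceq P_+$. Thus (12b) implies (2a), and $(x,Px)\in\mathcal G$ for all $x\in X$. At this point, $z=[\mathcal M(x);\mathcal Q(x)u;1]$ and $\beta=\lambda\mathcal B(x)+\delta$. Lemma 3 gives (2b).

2) Conditions (12a) and (12b) follow from (13a) and $\bar\gamma_{\mathbf i}>1$. Put $u(p)=\bar K(x)\xi$ and $t=\lambda(1+\mu)$. Multiply (13b) by $\operatorname{diag}(t^{-1/2}I,-t^{1/2}\xi^\top)$ and its transpose, and restore the zero row and column. This gives
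$$\mathcal L\Big(z-y_{T+1},0,\tfrac1{1+\mu}\bar P,\lambda\xi^\top\bar P\xi;\ \pi^\circ/t\Big)\succeq0.$$
Let $\pi'$ have $\kappa_{T+1}=1/\delta$ as its only nonzero entry. The nonzero blocks of $\mathcal L(y_{T+1},0,\frac\mu{1+\mu}\bar P,\delta;\pi')$ are
$$\tfrac\mu{1+\mu}\bar P-\bar\delta\epsilon_\omega^2I\succeq0\qquad\text{and}\qquad\begin{bmatrix}1/\delta&1\\1&\delta\end{bmatrix}\succeq0.$$
Adding the two LMIs gives (9). ∎

### B. SOS Relaxation and Its Completeness

Write $\mathcal G=\{p:\alpha_i(p)\ge0\}$. Include among the $\alpha_i$ a redundant polynomial $L^2-\|p\|^2$ that is positive on $\mathcal G$. Let $\mathcal K$ be the cone of polynomial matrices $\Gamma_0+\sum_i\alpha_i\Gamma_i$, where all $\Gamma_i$ are SOS matrices.

In the *SOS form* of the design program, all functions of $p$ are polynomials. Each inequality in (12c), including admissibility, is replaced by membership in $\mathcal K$. Condition (12b) is treated likewise on each basic piece of $X_{\mathbf i}$ and $X_{\mathbf u}$. At a fixed degree, this is a semidefinite program whose solutions satisfy (12).

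By Putinar's theorem [15], every polynomial $f$ that is positive on $\mathcal G$ lies in $\mathcal K$. By Baldi and Mourrain [16, Theorem 1.7], the representation can be chosen of degree at most
$$C_0\Big((1+\deg f)\,\frac{\max_{[-L,L]^{2n}}|f|}{\min_{\mathcal G}f}\Big)^{C_0},$$
where $C_0$ depends only on $n$ and the $\alpha_i$.

**Theorem 2 (Data-Independent Degree).** *Fix a test, a matrix interval, $\bar P\succ0$, $\lambda\in(0,1)$ and $\delta>0$. Suppose that, for some $\rho>\rho_\star$,*
$$\forall p\in\mathcal G\ \ \exists u_p\in U:\qquad\mathcal S_\rho\,z(p,u_p)\subseteq\mathcal E(\bar P,\beta(p)).\tag{14}$$
*Then the SOS form of (12c) is feasible with these $\bar P,\lambda,\delta$.*

*If $U$ is bounded, degree $C\big(1+(\rho-\rho_\star)^{-1}\big)^C$ suffices. The constant $C$ depends only on $\bar P,\lambda,\delta,\mathcal C,\mathcal Q,U,\tilde\Omega,\epsilon_\Omega,\epsilon_\omega$ and the description of $\mathcal G$. It does not depend on $T$, the samples or the test.*

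*Proof.* **Step 1: a uniform margin.** Let $\rho'=(\rho+\rho_\star)/2$ and $t=(\rho-\rho')\epsilon_\omega$. Adding a vector of norm at most $t$ to the last column maps $\mathcal S_{\rho'}$ into $\mathcal S_\rho$. Hence, for $y\in\mathcal S_{\rho'}z(p,u_p)$ and every unit $v$,
$$v^\top y\le\sqrt{\beta(p)\,v^\top\bar Pv}-t.$$

In particular, the inclusion at level $\rho'$ is strict, so $u_p$ also works near $p$. By compactness, finitely many inputs realize (14) at level $\rho'$. If $U$ is unbounded, restart with these inputs and with $\rho'$ in place of $\rho$. We may therefore assume that the $u_p$ are bounded.

On $\mathcal G$, the function $\beta$ is bounded and at least $\delta$. The map $(s_1,s_2)\mapsto\sqrt{s_1s_2}$ is Lipschitz on compact subsets of the open quadrant. So there is $c_0>0$ such that $\eta=c_0\min\{1,t\}$ satisfies $\bar P\succ2\eta I$, $\delta>3\eta$ and
$$\mathcal S_{\rho'}z(p,u_p)\subseteq\mathcal E(\bar P-2\eta I,\ \beta(p)-3\eta).$$
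By Lemma 3, the triple $(z(p,u_p),\bar P-2\eta I,\beta(p)-3\eta)$ passes the test for every $p\in\mathcal G$.

**Step 2: averaging.** Let $\phi_\iota$ be the tensor Bernstein basis on $[-L,L]^{2n}$, of degree $k$ in each variable, with nodes $q_\iota$. On this cube,
$$\phi_\iota\ge0,\qquad\sum_\iota\phi_\iota=1,\qquad\sum_\iota\phi_\iota(p)\|p-q_\iota\|^2\le2nL^2/k.$$
Let $p_\iota$ be a point of $\mathcal G$ nearest to $q_\iota$. For $p\in\mathcal G$ we have $\|p-p_\iota\|\le2\|p-q_\iota\|$, so $\sum_\iota\phi_\iota(p)\|p-p_\iota\|\le2L\sqrt{2n/k}$.

Put $u_\iota=u_{p_\iota}$, $z_\iota=z(p_\iota,u_\iota)$ and $u(p)=\sum_\iota\phi_\iota(p)u_\iota$. Since $z$ is affine in $u$ and its last entry is constant,
$$z(p,u(p))-\sum_\iota\phi_\iota z_\iota=\sum_\iota\phi_\iota\,\big(z(p,u_\iota)-z_\iota\big)=E\Delta(p)$$
for a polynomial vector $\Delta$. Define
$$f_1=\eta^2-2(\epsilon_\Omega^2+\|\tilde\Omega\|^2)\|\Delta\|^2,\qquad f_2=\eta+\beta-\sum_\iota\phi_\iota\beta(p_\iota).$$
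The maps $z(\cdot,u_\iota)$ and $\beta$ are uniformly Lipschitz on the cube. Thus some $k=O(\eta^{-2})$ gives $f_1\ge\eta^2/2$ and $f_2\ge\eta/2$ on $\mathcal G$, and so $f_1,f_2\in\mathcal K$.

Each $\phi_\iota$ is a square times a product of distinct factors $L\pm p_i$, where the $p_i$ are the coordinates of $p$. These finitely many products are positive on $\mathcal G$. Hence $\phi_\iota\in\mathcal K$, with degree $2nk+O(1)$. The identity $h-Hu=\sum_\iota\phi_\iota(h-Hu_\iota)$ then certifies the input constraint.

We now have the polynomial identity
$$(z,\bar P,\beta)=\sum_\iota\phi_\iota\cdot\big(z_\iota,\bar P-2\eta I,\beta(p_\iota)-3\eta\big)+(0,0,f_2)+(E\Delta,2\eta I,2\eta).\tag{15}$$
Both tests are linear and homogeneous in the triple and the auxiliary variables. It is therefore enough to certify each term in $\mathcal K$. For the sum, multiply the constant certificates of Step 1 by $\phi_\iota$. For $(0,0,f_2)$, set all auxiliary variables to zero.

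**Step 3: the prior absorbs the remainder.** Let $\pi_\Delta$ have $\Lambda=2\Delta\Delta^\top/\eta$ as its only nonzero entry. Then $\Lambda$ and $V$ are SOS matrices. With $b=\tilde\Omega\Delta$, $h_1=[F\Delta;\eta/2]$ and $h_2=[b;0;\eta/2]$, direct expansion gives
$$\mathcal L(E\Delta,0,\eta I,\eta;\pi_\Delta)=\tfrac2\eta(h_1h_1^\top+h_2h_2^\top)+\tfrac1\eta\operatorname{diag}(f_1I+2Y,0,0),$$
where
$$Y=(\|\tilde\Omega\|^2\|\Delta\|^2-\|b\|^2)I+(\|b\|^2I-bb^\top).$$
The first coefficient is a positive semidefinite quadratic form in $\Delta$. The second term is an SOS matrix by Lagrange's identity. Hence the displayed matrix lies in $\mathcal K$.

For the basic test, add $\operatorname{diag}(\eta I,0,\eta)$. For the refined test, take $\pi_e=\pi_\Delta$, $c_e=0$ and $r_e=\tau_e=\eta$. The second matrix in (10) is then constant, and it is positive semidefinite because $\|e\|^2+\sigma^4\le2$. This certifies the last term of (15).

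**Step 4: degrees.** Let $U$ be bounded. Then $f_1$ and $f_2$ have degree $O(k)$ and are bounded on the cube, with constants that depend only on the quantities listed in the theorem. Their minima on $\mathcal G$ are at least $\eta^2/2$ and $\eta/2$. The bound of [16] is therefore polynomial in $1/\eta$, as are all other degrees above. ∎

**Remark 2 (When No Interval Search Is Needed).** Theorem 2 holds for intervals of any width. With $Z=[\mathcal C;\mathcal QK]$, the proof in [1] aims at the inequalities
$$(1+\mu)Z(x)^\top\Omega^\top P\Omega Z(x)\preceq\lambda P,\qquad(1+\mu^{-1})\omega^\top P\omega\le\delta.$$
Suppose that $U=\mathbb R^l$ and that these hold on $X\times\mathcal S_\rho$. Young's inequality then gives (14) on every $\mathcal G$, with $u_p=K(x)\bar P\xi$. For such designs, (12c) holds whenever $\rho>\rho_\star$, however wide the interval.

### C. Feasibility Analysis

We now compare the program with all quadratic R-CBCs. The competing feedback need not be polynomial or continuous.

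**Theorem 3 (Converse and Exactness).**

1. *Fix a test, and let $x^\top Px$ be an R-CBC for $\mathcal S_{\rho_\star}$ with decay rate $\lambda$. For this $\lambda$, the SOS form of the design program has a solution with $\bar P=P^{-1}$ whenever $P_-\preceq P\preceq P_+$ and $\|P_+-P_-\|$ is small enough.*
2. *A quadratic R-CBC for $\mathcal S_1$ exists **if and only if** the SOS form with the refined test is feasible for some $\lambda$, $P_\pm$ and $\mathcal D$.*
3. *For the basic test, the factor $\sqrt2$ in part 1 cannot be replaced by a smaller constant.*

*Proof.* Let $x^\top Px$ be an R-CBC for $\mathcal S_{\rho_0}$, where $\rho_0\ge1$, and put $\bar P=P^{-1}$. The inequalities (3) are strict. We can thus increase $\delta$ and $\gamma_{\mathbf i}$ and decrease $\gamma_{\mathbf u}$ slightly, so that (2a) and (2b) become strict too.

Let $\mathcal O$ consist of the pairs $(p,\rho)\in\mathbb R^{2n}\times[1,\infty)$ for which some $u\in U$ satisfies
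$$\mathcal B(\Theta z(p,u))<\beta(p)\qquad\text{for all }\Theta\in\mathcal S_\rho.$$
This set is relatively open. Indeed, suppose that the same $u$ failed along a sequence converging to $(p,\rho)$. The violating matrices would be bounded, and by (4) they would accumulate at a violating element of $\mathcal S_\rho$.

The set $\mathcal O$ contains the compact set $\{(x,Px,\rho_0):x\in X\}$. On $\mathcal G$ we have $\|\xi-Px\|\le2\|P_+-P_-\|\,\|x\|$. Hence there is $\rho>\rho_0$ such that (14) holds for all sufficiently narrow intervals containing $P$.

For such intervals, narrowed further if necessary, $x^\top P_-x-\gamma_{\mathbf u}$ is positive on $X_{\mathbf u}$. Also,
$$\begin{bmatrix}\bar P&x\\ *&\gamma_{\mathbf i}\end{bmatrix}=[\bar P;x^\top]\,P\,[\bar P;x^\top]^\top+\operatorname{diag}(0,\gamma_{\mathbf i}-x^\top Px),$$
and the last entry is positive on $X_{\mathbf i}$. Putinar's theorem gives the SOS form of (12b).

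For part 1, take $\rho_0=\rho_\star$ and apply Theorem 2. For necessity in part 2, take $\rho_0=1$, choose $\sigma$ with $\sqrt{1+\sigma^2}<\rho$, and apply Theorem 2. Sufficiency is Theorem 1. Part 3 is proved in Section V-A. ∎

> **Algorithm 1.**
> 1. Form $a_1,\dots,a_{T+1}$ and $F$ from the data and the prior.
> 2. Enumerate all combinations of rational $\lambda$ and $P_\pm$, widths $\sigma\in\{1,\frac12,\frac13,\dots\}$ and degrees. Solve the refined SOS program for each.
> 3. At the first feasible program, return $x^\top\bar P^{-1}x$ and $u(x,\bar P^{-1}x)$.

An R-CBC remains one when $\lambda$ is increased slightly. If each semidefinite program is decided exactly, the algorithm therefore stops precisely when a quadratic R-CBC for $\mathcal S_1$ exists.

**Remark 3 (On Nonquadratic Barriers).** Lemmas 1 and 2 are set inclusions, so they apply to any function $\mathcal B$. At each $x$, ask for an input and an LMI-certified ball of successors on which $\mathcal B\le\lambda\mathcal B(x)+\delta$. This implies (2b) for $\mathcal S_1$, and it follows from (2b) for $\mathcal S_\rho$ with any $\rho>\sqrt2$. We do not claim a convex joint design in this generality.

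### D. Computational Complexity Analysis

The basic test has $T+2$ scalar multipliers and three matrix inequalities of order at most $n+m+q+2$. Condition (13b) has order $2n+m+q$. Our polynomials have $2n$ indeterminates, against $n$ in [1]. The $nd$ unknown parameters never appear as indeterminates.

The refined test repeats a block of similar size $|\mathcal D|$ times. For $n=3$, the six signed coordinate vectors divided by $\sqrt3$ already give $\rho_\star=\sqrt{5/3}<1.3$.

For $\varepsilon\in(0,1]$, the width $\sigma=\sqrt\varepsilon$ gives $\rho_\star\le1+\varepsilon/2$. Let $U$ be bounded and fix the quantities listed in Theorem 2. Then (14) at level $1+\varepsilon$ leads to a feasible semidefinite program for (12c) whose size is linear in $T$ and polynomial in $1/\varepsilon$. The exponent depends on $n$ and $\mathcal G$.

## V. Analytical Case Studies

In all three examples, $U=\mathbb R^l$ and $\mathcal T=\infty$.

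### A. Sharpness of √2

Let $n=1$, $\mathcal M(x)=x$, $\mathcal Q=1$, $\Omega=\tilde\Omega=0$, $\epsilon_\Omega=1$ and $\epsilon_\omega=\sqrt2$. The data are $x(0)=x(1)=1$ and $x(2)=-1$, with zero inputs.

Fix $\rho\in[1,\sqrt2)$. Put $a=\sqrt2\rho-1\in(0,1)$ and $\ell=3/(1-a)$. Let $X=[-\ell,\ell]$, $X_{\mathbf i}=[-1,1]$ and $X_{\mathbf u}=\{\pm\ell\}$.

On $\mathcal S_\rho$ we have $|A|\le a$ and $|\omega|\le2$. With $u=0$, convexity gives
$$(Ax+\omega)^2\le ax^2+4/(1-a).$$
Thus $x^2$ is an R-CBC for $\mathcal S_\rho$, with $\lambda=a$, $\delta=4/(1-a)$, $\gamma_{\mathbf i}=1$ and $\gamma_{\mathbf u}=\ell^2$.

Suppose that the program with the basic test were feasible for some decay rate and interval. Consider $p=(\ell,P\ell)$ and $\Psi_\pm=[1\ \ {\pm1}\ \ 0\ \ 0]$. By (5),
$$\tfrac12\sum_\pm\Psi_\pm\mathcal N(\pi)\Psi_\pm^\top=-2\kappa_3-\Lambda_{22}\le0.$$
Evaluate (9) at the vectors $[\pm P\ell\,\Psi_\pm^\top;-1]$ and average. This gives $P\ell^2\le\beta(p)=\lambda P\ell^2+\delta$. Hence $\delta\ge(1-\lambda)\gamma_{\mathbf u}$, contradicting (3). This proves part 3 of Theorem 3.

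### B. A Cubic System

Let $\mathcal M(x)=[x;x^3]$, $\mathcal Q=1$ and $\Omega=\tilde\Omega=[\frac32\ \ {-1}\ \ 0]$. Take $X=[-1,1]$, $X_{\mathbf i}=[-\frac12,\frac12]$ and $X_{\mathbf u}=\{\pm1\}$. Given any $\rho\ge\sqrt2$, set $\epsilon_\omega=\epsilon_\Omega=0.03/\rho$ and take any data.

With $u=0$, every successor of a point of $X$ under $\mathcal S_\rho$ has modulus at most $2^{-1/2}+0.03(\sqrt2+1)<0.8$. So $x^2$ is an R-CBC for $\mathcal S_\rho$, with $\lambda=0.1$, $\delta=0.64$, $\gamma_{\mathbf i}=\frac14$ and $\gamma_{\mathbf u}=1$. By Theorem 3, the basic program is feasible for a suitable interval.

At $x=0$, multiplying (13b) by $\operatorname{diag}([1\ \ \Omega],1)$ and its transpose gives $\frac94(1+\mu)\le\lambda$, which is impossible. Thus the conditions of [1] have no converse with a finite factor.

### C. A Linear System

An unbounded gap persists for linear dynamics. The example adapts the construction with many slabs in [17].

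Let $n>32$, $\mathcal C=\mathcal Q=I_n$, $\Omega=\tilde\Omega=[0\ \ I]$, $\epsilon_\Omega=1$ and $\epsilon_\omega=n^{-1/2}$. Let $X$ be the unit ball, $X_{\mathbf u}$ its boundary and $X_{\mathbf i}=\mathrm{Ball}(0,\frac12)$. Starting from $x(0)=0$ with zero disturbances, apply the inputs $v_1,0,v_2,0,\dots,v_N,0$, where the $v_i$ form a $\frac12$-net of the unit sphere.

For $\rho=\sqrt n/4>\sqrt2$, every element of $\mathcal S_\rho$ has $\|Av_i\|\le\frac14$ and $\|\omega\|\le\frac14$. Hence $\|A\|\le\frac12$, and
$$\|A\xi+\omega\|^2\le\tfrac12\|\xi\|^2+\tfrac18\qquad\text{for all }\xi.$$
So (14) holds with $\bar P=I$, $u_p=0$, $\lambda=\frac12$ and $\delta=\frac18$. By Theorem 2, the basic program is feasible with $\gamma_{\mathbf i}=\frac13$, $\gamma_{\mathbf u}=\frac12$ and the interval $P_-=I$, $P_+=4I$ supplied by the specification.

Now suppose that (13b) holds at $x=0$, and put $s=\sum_{j=1}^T\kappa_j$. Restricting it to vectors $[v;\tilde\Omega^\top v;0]$ gives $\lambda\bar P\succeq(\kappa_0+s/n)I$. A Schur complement in the rows belonging to $A$ and to the last block gives
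$$\kappa_0I+\sum_{j=1}^T\kappa_j\,x(j-1)x(j-1)^\top\succeq(1+\mu)\bar P.$$
Taking traces yields
$$n\kappa_0+s\ge(1+\mu)\operatorname{tr}\bar P>\lambda\operatorname{tr}\bar P\ge n\kappa_0+s,$$
a contradiction. The conditions of [1] therefore lose a factor of at least $\sqrt n/4$ on this family.

## VI. Conclusion

For quadratic barriers on compact semialgebraic sets, physics-guided data-driven safety design admits convex conditions with a converse. Over a suitable matrix interval, the basic program has worst-case loss exactly $\sqrt2$ in the uncertainty bounds. The refined hierarchy is necessary and sufficient.

The general converse needs an outer search over the interval and the decay rate, and our size bounds are not polynomial in the state dimension. Removing that search, extending the convex design to nonquadratic barriers, and testing the programs numerically at low degree remain to be done.
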